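# Approximating Dialectical Systems: A q-Dialectical Set with No Infinite p-Dialectical Subset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dialectical systems describe a computable agent who works through a list of arguments and withdraws those that lead to trouble. A d-dialectical system deletes an argument on finding a contradiction, a p-dialectical system replaces an argument on finding a counterexample, and a q-dialectical system has both operations. Andrews and San Mauro showed that the limiting belief set of a q-dialectical system cannot always be reproduced exactly by a p-dialectical one.

We show that it may be impossible to reproduce any infinite part of it. From Chaitin's $\Omega$ we define an infinite q-dialectical set $X$ such that every infinite p-dialectical set has infinitely many elements outside $X$. The same gap separates p-dialectical from d-dialectical systems. Dually, we construct a coinfinite q-dialectical set all of whose p-dialectical supersets are cofinite.

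No computable rate can be attached to these errors: every q-dialectical set agrees with a p-dialectical set outside any prescribed infinite computable set. Moreover, an infinite q-dialectical set with no infinite p-dialectical subset must have high Turing degree.

## 1 Introduction

An agent who cannot decide consistency must hold beliefs provisionally and repair them as problems come to light. Dialectical systems, introduced by Magari [6] and developed in [1,2,3], make this process precise. The agent examines arguments in a computable order while a consequence operator gradually reveals which finite sets of them are untenable. The arguments that are eventually kept form the *limiting belief set*.

There are two kinds of repair. A *contradiction* causes an argument to be excised. A *counterexample* causes it to be replaced by a predetermined alternative. Andrews and San Mauro [4], answering a question from [3], proved that an agent with both operations (a q-dialectical system) can reach a belief set that no agent with replacement alone (a p-dialectical system) can reach.

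Their theorem guarantees a disagreement with each p-dialectical system. It leaves open whether the weaker agent could succeed by asking for less. A cautious agent might give up most of the target beliefs and aim only for infinitely many correct ones. A credulous agent might accept all the target beliefs, along with many others, and aim only to reject infinitely many arguments.

We show that both aims can be out of reach, even when finitely many mistakes are forgiven. Section 4 gives an explicit infinite q-dialectical set with no infinite p-dialectical subset. The proof uses algorithmic randomness and has no priority argument. Section 5 defeats the credulous agent with a second set, built by finite injury. Before that, Section 3 proves two results that limit any such separation. Section 6 discusses what remains open.

## 2 Background

Arguments are natural numbers. We write $A\subseteq^* B$ if $A\setminus B$ is finite. For strings, $\rho\preceq\sigma$ means that $\rho$ is a prefix of $\sigma$, and $\sigma{\upharpoonright}k$ is the prefix of length $k$. If $\sigma$ is a string over $\mathbb N\cup\{*\}$, then $\operatorname{ran}\sigma$ is the set of numbers in it. The *orbit* of $x$ under a function $r$ is the sequence $x,r(x),r^2(x),\dots$, and $r$ is *acyclic* if no orbit has a repetition.

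### 2.1 Consequence Operators

We follow the presentation in [4]. The symbol $\bot$ denotes a contradiction and $\between$ a counterexample.

**Definition 1.** An *approximated consequence operator* is a computable map $H$ that assigns to each stage $s$ and finite $F\subseteq\mathbb N$ a finite set with $F\subseteq H(s,F)\subseteq\mathbb N\cup\{\bot,\between\}$. It is monotone in $s$ and $F$. Its limit $H^\infty(Y)=\bigcup_{s,\,F\subseteq Y}H(s,F)$ satisfies $H^\infty(H^\infty(Y)\cap\mathbb N)=H^\infty(Y)$.

We say that $F$ is *refuted at stage $s$* if $H(s,F)$ contains $\bot$ or $\between$, and *refuted* if this holds at some stage. We assume that $\emptyset$ is not refuted, so that runs are defined. The operators we construct add only $\bot$ or $\between$ to $F$, so the condition on $H^\infty$ holds automatically. The operators we argue against are unrestricted.

### 2.2 Dialectical Systems

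**Definition 2.** A *q-dialectical system* consists of a computable listing $(a_p)_{p\in\mathbb N}$ of $\mathbb N$ without repetitions, an approximated consequence operator $H$, and a computable acyclic $r:\mathbb N\to\mathbb N$. It is *p-dialectical* if $H$ never produces $\bot$, and *d-dialectical* if $H$ never produces $\between$.

**Definition 3.** The *run* of a system starts with the empty string $\sigma_0$.

- If $\operatorname{ran}\sigma_s$ is not refuted at stage $s$, we call $s$ *quiet* and set $\sigma_{s+1}=\sigma_s{}^\frown a_{|\sigma_s|}$.
- Otherwise let $\rho^\frown x$ be the shortest prefix of $\sigma_s$ whose range is refuted at stage $s$. If $\bot\in H(s,\operatorname{ran}(\rho^\frown x))$, set $\sigma_{s+1}=\rho^\frown *$ (*excision*). If not, set $\sigma_{s+1}=\rho^\frown r(x)$ (*replacement*).

### 2.3 Limiting Belief Sets

**Definition 4.** A system $\Lambda$ is *loopless* if $\sigma(p)=\lim_s\sigma_s(p)$ exists in $\mathbb N\cup\{*\}$ for every position $p$. For any system, the *limiting belief set* $B_\Lambda$ consists of the arguments that are the limit of some position. A set is *q-*, *p-* or *d-dialectical* if it equals $B_\Lambda$ for a system of that kind.

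For $S\subseteq\mathbb N$, let $\xi_S(p)$ be the first member of $S$ on the orbit of $a_p$, if there is one. The following elementary facts are proved in Appendix A.

**Lemma 1.** *Let $\Lambda$ be a q-dialectical system.*

*(a) If $s<t$, $\rho\preceq\sigma_s$ and $\rho\not\preceq\sigma_t$, then $\operatorname{ran}\rho$ is refuted at stage $t$. Hence $\operatorname{ran}\rho\not\subseteq\operatorname{ran}\sigma_{t'}$ for every quiet $t'\ge t$.*

*(b) Suppose the positions below $p$ have limits, forming a string $\rho$. Then $\operatorname{ran}\rho$ is not refuted. Once $\rho$ is permanent, position $p$ starts at $a_p$. It then leaves a value $x$, by replacement or excision, exactly when $\operatorname{ran}\rho\cup\{x\}$ is refuted.*

*(c) Suppose $B_\Lambda$ is infinite. Then $\Lambda$ is loopless and has infinitely many quiet stages. No finite subset of $B_\Lambda$ is refuted, and for each $x\notin B_\Lambda$ there is a finite $F\subseteq B_\Lambda$ such that $F\cup\{x\}$ is refuted.*

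*(d) Suppose $\Lambda$ is p-dialectical. If $x$ comes before $\sigma_s(p)$ on the orbit of $a_p$, then $\operatorname{ran}(\sigma_s{\upharpoonright}p)\cup\{x\}$ is refuted at stage $s$. If $B_\Lambda$ is infinite, then $\sigma=\xi_{B_\Lambda}$.*

### 2.4 Related Work

Degrees of unsolvability do not distinguish the models.

**Theorem 1 ([2]).** *The d-dialectical and q-dialectical sets have the same Turing degrees, namely the c.e. degrees.*

All these sets are $\Delta^0_2$. As classes of sets, the three models differ.

**Theorem 2 ([3]).** *Some p-dialectical set is not d-dialectical.*

**Theorem 3 ([4]).** *The limiting belief set of some loopless q-dialectical system is not p-dialectical.*

Our main theorem strengthens both separations. Its closest technical precedent is due to Stephan and Teutsch [8, Theorem 6.2], who found left-c.e. sets that are minimal and maximal under $\subseteq^*$. We borrow their idea of coding successive pieces of $\Omega$ by the locations of elements in successive intervals. Our competitors may also reorder and replace arguments, and we must tell the two kinds of repair apart.

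Call $C$ a *sound approximation* of $B$ if $C$ is infinite and $C\subseteq^*B$. Call it a *complete approximation* if $C$ is coinfinite and $B\subseteq^*C$.

**Question.** Does every infinite q-dialectical set have a sound p-dialectical approximation? Does every coinfinite one have a complete p-dialectical approximation?

Theorems 4 and 5 answer both questions negatively.

## 3 Approximating a Belief Set

We first record what can always be achieved without contradictions.

### 3.1 Approximation with Sparse Errors

A chain of replacements can absorb any finite number of mind changes, as in the results on the Ershov hierarchy in [2,3]. It suffices to reserve a sparse set of arguments for this purpose.

**Proposition 1.** *Let $B$ be $\Delta^0_2$ and let $G$ be an infinite computable set. Some p-dialectical set agrees with $B$ outside $G$.*

*Proof.* Shrinking $G$, we may assume that it is coinfinite. Computably and without repetitions, write $G=\{g(n,t):n,t\in\mathbb N\}$ and $\mathbb N\setminus G=\{v_n:n\in\mathbb N\}$. Let $(B_t)$ be a computable approximation to $B$, and let $t_n$ be the least stage from which $B_t(v_n)$ is constant.

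List the arguments so that $g(n,0)$ comes before $v_n$. Set $r(v_n)=g(n,0)$ and $r(g(n,t))=g(n,t+1)$. Put $\between$ into $H(s,F)$ if there is $g(n,t)\in F$ such that either

- $B_{t'}(v_n)\ne B_t(v_n)$ for some $t'$ with $t\le t'\le s$, or
- $v_n\in F\setminus B_t$.

No finite subset of $C=(B\setminus G)\cup\{g(n,t):t\ge t_n\}$ is refuted. Apply Lemma 1(b) inductively. The position of $g(n,t)$ settles on $g(n,\max(t,t_n))$. The position of $v_n$ therefore has $g(n,t_n)$ before it. It settles on $v_n$ if $v_n\in B$, and on $g(n,t_n)$ otherwise. So the limiting belief set is $C$. ∎

In particular, for any computable nondecreasing unbounded $h:\mathbb N\to\mathbb N$, the number of errors below $n$ can be kept at most $h(n)$.

### 3.2 Sound Approximation below the High Degrees

Every infinite co-c.e. set $Q$ is both d- and p-dialectical. Take $a_p=p$ and $r(x)=x+1$, and refute a set, with the appropriate symbol, once it is seen to meet the complement of $Q$. Sets without infinite co-c.e. subsets are studied by Webb [9]. For belief sets, a standard domination argument restricts their degrees.

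**Proposition 2.** *An infinite q-dialectical set $B$ that is not high has an infinite co-c.e. subset, and hence an infinite subset that is both d- and p-dialectical.*

*Proof.* Let $f(n)$ be the least $s$ such that some prefix of $\sigma_s$ has range contained in $B$ and includes a number $\ge n$. Such a prefix is permanent by Lemma 1(a,c), and $f\le_T B$.

By Martin's theorem [7], a set that is not high computes no function dominating all computable functions. So there is a computable nondecreasing $g$ with $g(n)\ge f(n)$ infinitely often. The co-c.e. set
$$Q=\{x: x\in\operatorname{ran}\sigma_s\text{ for all }s\ge g(x)\}$$
is then infinite. If $x\notin B$, Lemma 1(c) shows that $x\notin\operatorname{ran}\sigma_s$ at all large quiet stages. Thus $Q\subseteq B$. ∎

## 4 The Main Theorem

**Theorem 4.**

1. *There is an infinite q-dialectical set $X_{\rm q}$ such that $C\setminus X_{\rm q}$ is infinite for every infinite p-dialectical set $C$.*
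2. *There is an infinite p-dialectical set $X_{\rm p}$ such that $C\setminus X_{\rm p}$ is infinite for every infinite d-dialectical set $C$.*

We use one outside result: Chaitin's $\Omega$ is left-c.e. and Martin-Löf random. In Solovay's formulation of randomness, this reads as follows (see [5, Chapter 6]).

**Fact.** *There is an irrational $\Omega\in(0,1)$ that is the limit of a computable nondecreasing sequence of rationals $\Omega_s\ge0$ and has this property: in any c.e. family of rational intervals of finite total length, only finitely many intervals contain $\Omega$.*

### An informal description

We expand $\Omega$ in growing bases and record each digit by accepting one argument from a large block. A competitor who wants a sound approximation meets two obstacles.

First, it cannot keep skipping digits. When a digit of $\Omega_s$ increases, the next digit may run through its values again. A competitor who has not recorded the earlier digit cannot reuse the arguments it has already rejected, so it can be right on only a small fraction of the pairs of digits. Randomness then forces it to accept almost all our beliefs, in our order.

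Second, a p-dialectical competitor cannot follow our order. Using excision, we let one belief decide which of three blocks is examined next. With replacement alone, one belief can decide between at most two given candidates.

### Coding $\Omega$

Let $M_n=6\cdot32^n$ and $m_j=M_{\lfloor j/4\rfloor}$. A *digit string* is a string $u$ with $u(j)<m_j$ for all $j<|u|$. It determines the half-open interval $I_u$ with left endpoint and length
$$\sum_{j<|u|}\frac{u(j)}{m_0\cdots m_j}\qquad\text{and}\qquad\frac1{m_0\cdots m_{|u|-1}}.$$
Let $w$ and $w^s$ be the infinite digit sequences of $\Omega$ and $\Omega_s$. The $w^s$ are uniformly computable and lexicographically nondecreasing. They converge pointwise to $w$, since $\Omega$ is irrational.

Divide $\mathbb N$ into consecutive finite intervals, called *rounds*. Round $n$ consists of six *triggers* $t^n_0,\dots,t^n_5$, followed by four *blocks*
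$$Z^n=\{z^n(i):i<M_n\},\qquad Y^n_k=\{y^n_k(i):i<M_n\}\quad(k=0,1,2),$$
all enumerated in increasing order.

A *schedule* computably assigns an ordering $(k_0,k_1,k_2)$ of $\{0,1,2\}$ to each $n$ and $d<M_n$. We use two schedules.

- The *cyclic* schedule assigns $(d,d+1,d+2)$ modulo $3$.
- The *halving* schedule assigns $(0,1,2)$ if $d<M_n/2$, and $(1,0,2)$ otherwise.

A schedule gives each nonempty digit string $u$ a *label* $\lambda(u)$. If $|v|=4n$, the strings $vd$, $vde_0$, $vde_0e_1$, $vde_0e_1e_2$ have the respective labels
$$z^n(d),\qquad y^n_{k_0}(e_0),\qquad y^n_{k_1}(e_1),\qquad y^n_{k_2}(e_2),$$
where $(k_0,k_1,k_2)$ is the ordering assigned to $n,d$. Let $L(u)$ be the set of labels of the nonempty prefixes of $u$. Put
$$x_j=\lambda(w{\upharpoonright}(j+1)),\qquad X=\{x_j:j\in\mathbb N\}.$$
Thus $X$ contains one element of each block and no triggers. Let $X_{\rm q}$ and $X_{\rm p}$ be the sets given by the cyclic and the halving schedule, respectively.

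### The two systems

Both systems have $a_p=p$. Within a block, $r$ sends each element to the next. It sends the last element of $Z^n$ to $y^n_0(0)$, and the last element of each $Y^n_k$ to $z^{n+1}(0)$. Its values on the triggers of round $n$ are as follows, with superscripts omitted.

| | $t_0$ | $t_1$ | $t_2$ | $t_3$ | $t_4$ | $t_5$ |
|---|---|---|---|---|---|---|
| cyclic | $z(0)$ | $y_0(0)$ | $y_1(0)$ | $y_2(0)$ | $y_0(0)$ | $y_1(0)$ |
| halving | $z(0)$ | $z(M_n/2)$ | $y_1(0)$ | $y_0(0)$ | $y_2(0)$ | $y_2(0)$ |

Since $r(x)>x$ always, $r$ is acyclic. We obtain $H(s,F)$ from $F$ by three rules.

- **(R1)** Add $\between$ if $F$ contains a trigger, or if $L(u)\subseteq F$ for some $u<_{\rm lex}w^s{\upharpoonright}|u|$.
- **(R2)** If $F$ contains two elements of one block, add $\bot$ in the cyclic system and $\between$ in the halving system.
- **(R3)** In the cyclic system only, add $\bot$ if $F$ contains $z^n(d)$ and $t^n_i$, where $1\le i\le5$ and $i-(d\bmod3)\notin\{1,2,3\}$.

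These conditions are monotone in $s$ and $F$. They are decidable because $|L(u)|=|u|$. The halving system is p-dialectical.

*Comment.* Rule (R3) excises two of $t_1,\dots,t_5$. The remaining three open the $Y$-blocks in the scheduled order.

### Verification

The next three lemmas are proved in Appendix B.

**Lemma 2.** *The cyclic and halving systems are loopless, with limiting belief sets $X_{\rm q}$ and $X_{\rm p}$ respectively.*

For a loopless system, let $\tau$ be its limit sequence $\sigma$ with all $*$'s and all repeated occurrences deleted.

**Lemma 3.** *Let $X$ come from any schedule. Let $\Lambda$ be a q-dialectical system such that $B_\Lambda$ is infinite and $B_\Lambda\subseteq^*X$. Then, for some $i$, the sequence $x_i,x_{i+1},x_{i+2},\dots$ is a tail of the sequence $\tau$ of $\Lambda$.*

Now fix a p-dialectical system. Let $F$ be finite, let $z,y_0,y_1,y_2$ be distinct arguments outside $F$, and put $S=F\cup\{z,y_0,y_1,y_2\}$. Say that $k$ *wins for* $(F,z,y_0,y_1,y_2)$ if there is a position $p$ such that $\xi_S(p)=y_k$ and, for all $p'<p$, the value $\xi_S(p')$ is defined and lies in $F\cup\{z\}$. This relation is c.e.

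**Lemma 4.** *For fixed $F,y_0,y_1,y_2$, some $k\in\{0,1,2\}$ wins for no choice of $z$.*

*Proof of Theorem 4.* By Lemma 2, the two sets are of the required kinds.

For (1), suppose that $\Lambda$ is p-dialectical, $B_\Lambda$ is infinite, and $B_\Lambda\setminus X_{\rm q}$ is finite. By Lemma 3, for large $N$ we can write
$$\tau=\kappa^\frown(x_{4N},x_{4N+1},\dots),$$
where all entries of the finite string $\kappa$ lie in rounds below $N$. For $u\succeq w{\upharpoonright}4N$, put
$$F(u)=\operatorname{ran}\kappa\cup\bigl(L(u)\setminus L(w{\upharpoonright}4N)\bigr).$$

We define uniformly c.e. sets $U_n$ of digit strings of length $4n$, starting with $U_N=\{w{\upharpoonright}4N\}$. An extension $ude_0e_1e_2$ of $u\in U_n$ has four new labels, which form a tuple
$$(z,y_0,y_1,y_2)\in Z^n\times Y^n_0\times Y^n_1\times Y^n_2.$$
Put this extension into $U_{n+1}$ if the index $k_0$ scheduled first for $n,d$ wins for $(F(u),z,y_0,y_1,y_2)$.

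For fixed $u$, extensions correspond bijectively to tuples. Each index is scheduled first for exactly one third of the $z\in Z^n$. By Lemma 4, at most two thirds of the extensions of $u$ enter $U_{n+1}$. Hence
$$\sum_{u\in U_n}|I_u|\le(2/3)^{n-N}.$$

We claim that $w{\upharpoonright}4n\in U_n$ for all $n\ge N$. Suppose this holds for $n$. Let $F=F(w{\upharpoonright}4n)$ and $S=F\cup\{x_{4n},\dots,x_{4n+3}\}$, so that $S\subseteq B_\Lambda$. Let $p$ be least with $\sigma(p)=x_{4n+1}$. All earlier values of $\sigma$ lie in $F\cup\{x_{4n}\}$. Since $\sigma=\xi_{B_\Lambda}$ by Lemma 1(d), $\xi_S$ agrees with $\sigma$ up to and including $p$. As $x_{4n+1}\in Y^n_{k_0}$, the index $k_0$ wins. This proves the claim.

So the intervals $I_u$ with $u\in\bigcup_nU_n$ form a c.e. family of finite total length, and infinitely many of them contain $\Omega$. This contradicts the Fact.

For (2), let $\Lambda$ be d-dialectical and use the halving schedule. Now $\tau$ is a subsequence of the listing of $\Lambda$. Say instead that $k$ wins if $y_k$ is listed first among $y_0,y_1,y_2$, and define $U_n$ as before. Lemma 3 again gives $w{\upharpoonright}4n\in U_n$. The winner does not depend on $z$, and each index is scheduled first for at most half of the $z\in Z^n$. The bound becomes $(1/2)^{n-N}$, and we reach the same contradiction. ∎

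**Corollary.**

1. *Every infinite q-dialectical subset of $X_{\rm q}$ contains all but finitely many elements of $X_{\rm q}$.*
2. *For almost every oracle $A$, Theorem 4 remains true when the competing systems are computable in $A$.*

*Proof.* Part (1) follows from Lemma 3. For (2), the computability of $\Lambda$ is used only to enumerate families of intervals. So the proof applies whenever $\Omega$ is Martin-Löf random relative to $A$. By van Lambalgen's theorem [5, Chapter 6], this holds whenever $A$ is Martin-Löf random relative to $\Omega$, and hence for almost every $A$. ∎

## 5 The Dual Theorem

**Theorem 5.** *There is a loopless q-dialectical system $\Gamma$ such that $B_\Gamma$ is coinfinite and every p-dialectical set $C$ with $B_\Gamma\subseteq^*C$ is cofinite.*

We use the device from [4] of choosing between excision and replacement on three arguments after inspecting the competitor's replacement function. The new difficulty is that a superset need not imitate our rejections. We therefore repeat the device until a counting argument forces imitation.

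### Retractions

Let $\Gamma$ have the natural listing and the replacement function $n\mapsto n+2$. A *triple* is a sequence $(x,y,z)=(3i,3i+1,3i+2)$. We maintain a finite set $D$ of rejected arguments, initially empty. We may declare a triple *swapped*, but only before its $x$ has ever entered $D$. The *current order* is the natural order, except that $z$ precedes $y$ in each swapped triple with $x\in D$.

To *retract* an argument $v\notin D$ at stage $s$, do the following.

- *Declare* the set $Q=\{v\}\cup\{u\notin D:u\text{ precedes }v\}$. This means putting a symbol into $H^\Gamma(t,F)$ for all $t\ge s$ and $F\supseteq Q$. The symbol is $\between$ if $v$ is the $x$ of a swapped triple, and $\bot$ otherwise.
- Add $v$ to $D$, and delete from $D$ everything that follows $v$.

### The strategy

For each tuple of indices for a possibly partial system $\Lambda$, and each $k$, we meet the following requirement.

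> If $\Lambda$ is a p-dialectical system and $B_\Gamma\setminus B_\Lambda\subseteq[0,k)$, then $B_\Lambda$ is cofinite.

In the strategy, $a_p$, $\sigma_s$, orbits and refutation all refer to $\Lambda$. For finite $A$, write $\eta_A=\xi_{\mathbb N\setminus A}$. If $\Lambda$ is a system, then $\eta_A$ is total by acyclicity. A triple is *fresh* if it lies above every number used or computed so far.

**Step 1.** Choose a fresh triple $(x,y,z)$ above $k$. Retract $z$ and set $N=z+1$.

**Step 2.** Wait until we have found $P$ with $[0,N)\subseteq\{a_p:p<P\}$ and computed $\eta_A{\upharpoonright}P$ for all $A\subseteq[0,N)$. Then retract $y$, and at the same stage choose $2^{N+1}$ fresh *test triples*. Let $J$ be the union of $[0,N)$ and the test triples.

**Step 3.** Wait until we have found $p_0\ge P$ with $J\subseteq\{a_p:p<p_0\}$. Set $s_0=0$.

**Step 4.** Go through the test triples from largest to smallest, performing five *tests* on each. Number the tests consecutively from $1$. Test $t$ has three parts.

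1. Wait until $\eta_A(p)$ has been computed for all $A\subseteq J$ and $p\le p_{t-1}$.
2. Make the next retraction in the current triple, as specified below.
3. Wait for a *response*. This consists of a quiet stage $s_t>s_{t-1}$, a number $p_t>p_{t-1}$ and a set $A_t\subseteq[0,N)\cup(D\cap J)$ such that $\eta_{A_t}{\upharpoonright}p_t\preceq\sigma_{s_t}$ and $\operatorname{ran}(\eta_{A_t}{\upharpoonright}(p_t+1))$ is refuted at stage $s_t$.

In a test triple $(x,y,z)$, the first three retractions are $z,y,x$. Just before retracting $x$, let $A$ be the intersection of the latest response set with $[0,N)$. Let $x^*$ be the first argument outside $A\cup\{x\}$ on the orbit of $x$; this value was computed in part 1.

- If $x^*=z$, the last two retractions are $z,y$.
- If $x^*\ne z$, declare the triple swapped. The last two retractions are $y,z$.

*Comment.* During the five tests, $(D\cap J)\setminus[0,N)$ takes the values
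$$\begin{aligned}&\{z\},\ \{y\},\ \{x\},\ \{x,z\},\ \{x,y\}&&\text{if }x^*=z,\\&\{z\},\ \{y\},\ \{x\},\ \{x,y\},\ \{x,z\}&&\text{if }x^*\ne z.\end{aligned}\tag{1}$$

### Fitting the strategies together

Order the strategies in type $\omega$ and dovetail their searches. At each stage, the highest-priority strategy that is ready makes its next move. Every retraction sends all lower-priority strategies back to Step 1.

A strategy moves only finitely often between restarts. By induction, each is restarted only finitely often. Since triples are chosen fresh, each argument is retracted at most twice. Hence $D$ has a pointwise limit $D_\infty$.

### Verification

The following lemmas are proved in Appendix C.

**Lemma 5.** *$\Gamma$ is loopless and $B_\Gamma=\mathbb N\setminus D_\infty$. This set is infinite and coinfinite.*

**Lemma 6.** *If a requirement fails, then after its last restart its strategy completes all its tests.*

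**Lemma 7.** *If $\Lambda$ is a p-dialectical system, no strategy for $\Lambda$ completes all its tests.*

Lemmas 6 and 7 show that every requirement holds. With Lemma 5, this proves Theorem 5. ∎

*Remark.* The older convention assigns to a system with a loop the set $H^\infty(B_\Lambda)$. This is a c.e. set whose complement contains an infinite c.e. set [4, Appendix A]. Theorems 4 and 5 also hold under that convention. If such a set were a sound or complete approximation, there would be an infinite computable approximation of the same kind, and infinite computable sets are both d- and p-dialectical.

## 6 Discussion

Giving up contradictions can cost an agent every infinite part of a belief set. An agent who uses only counterexamples and makes finitely many mistakes in what it accepts from $X_{\rm q}$ ends with finitely many beliefs. With probability one, tossing coins does not help. Proposition 1 shows where this phenomenon stops: once infinitely many mistakes are allowed, they can be confined to any infinite computable set.

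Two questions remain open. First, Theorems 4 and 5 use different sets. Is there a single infinite, coinfinite q-dialectical set with neither a sound nor a complete p-dialectical approximation? Second, Proposition 2 shows that any set as in Theorem 4(1) is high. Does every high c.e. degree contain one?

## Appendix A: Basic Properties of Runs

*Proof of Lemma 1.* (a) The first step after $s$ that destroys $\rho$ acts on a refuted prefix of $\rho$. Apply the monotonicity of $H$.

(b) If $\operatorname{ran}\rho$ were refuted, some entry of $\rho$ would change after $\rho$ had become permanent, since $r$ has no fixed point.

Deleting the last entry of $\sigma_{s+1}$ always leaves a prefix of $\sigma_s$. So whenever a string newly becomes a prefix of the run, it is the whole current string. In particular, at the first stage from which $\rho$ is permanent, the current string is $\rho$, and the next step appends $a_p$. From then on, $\rho^\frown x$ is the shortest refuted prefix exactly when its range is refuted.

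(c) Suppose $p$ is the least position without a limit. By (b), it undergoes infinitely many replacements, each of which deletes all later positions. Then $B_\Lambda$ is finite, contrary to hypothesis. So $\Lambda$ is loopless, and $|\sigma_s|\to\infty$, which requires infinitely many quiet stages. By (b), no finite subset of $B_\Lambda$ is refuted. For $x\notin B_\Lambda$, apply (b) to the position $p$ with $a_p=x$.

(d) Since $\sigma_s{\upharpoonright}p$ last became a prefix, position $p$ has moved along the orbit of $a_p$ from its beginning. It left $x$ because $\operatorname{ran}(\sigma_s{\upharpoonright}p)\cup\{x\}$ was refuted. If $B_\Lambda$ is infinite, take $s$ large and use (c): no argument before $\sigma(p)$ on this orbit lies in $B_\Lambda$. ∎

## Appendix B: Details for the Verification of Theorem 4

*Proof of Lemma 2.* If $u$ first differs from $w$ at $j$, then $\lambda(u{\upharpoonright}(j+1))$ lies in the block of $x_j$ and differs from $x_j$. So $L(u)\subseteq X$ only if $u\preceq w$. Since $w^s\le_{\rm lex}w$, no finite subset of $X$ is refuted.

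We follow the positions in order, using Lemma 1(b) and this observation.

> (†) Suppose the settled prefix has range $L(w{\upharpoonright}j)$, and the next position reaches the first element of the block of $x_j$. Then that position settles on $x_j$.

Indeed, the elements before $x_j$ in its block are $\lambda((w{\upharpoonright}j)^\frown i)$ for $i<w(j)$. Together with the settled prefix, each eventually yields $\between$ by (R1), and none yields $\bot$.

Consider round $n$, and let $d=w(4n)$.

*The cyclic system.* Inductively, the settled range at the start of the round is $L(w{\upharpoonright}4n)$. The trigger $t_0$ is replaced, and its position settles on $x_{4n}=z(d)$ by (†). Rule (R3) excises two of the other triggers. The remaining three lead to the first elements of the $Y$-blocks in the scheduled order. By (†), their positions settle on $x_{4n+1},x_{4n+2},x_{4n+3}$. At the remaining positions of the round, members of $X$ stay and all other arguments are excised by (R2).

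*The halving system.* Suppose a position enters a block whose element of $X$ is already in the settled range. If it enters at or before that element, (R2) moves it to that element, where it stays. Otherwise (R2) moves it out of the block.

Inductively, the settled range at the start of the round is $L(w{\upharpoonright}4n)$ or $L(w{\upharpoonright}(4n+1))$. In both cases the position of $t_0$ settles on $z(d)$.

- If $d<M_n/2$, the position of $t_1$ passes out of $Z^n$ into $Y^n_0$. So $t_1,t_2,t_4$ add the elements of $X$ in $Y^n_0,Y^n_1,Y^n_2$, in this order.
- If $d\ge M_n/2$, the position of $t_1$ stops at $z(d)$. So $t_2,t_3,t_4$ add the elements of $X$ in $Y^n_1,Y^n_0,Y^n_2$, in this order.

Each addition follows the schedule and is justified by (†). The other triggers give repetitions. Each remaining position of the round either gives a repetition, or reaches $z^{n+1}(0)$ and settles on $x_{4n+4}$. This completes the induction. ∎

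*Proof of Lemma 3.* Let $E=B_\Lambda\setminus X$. Let $\tau_s$ be $\sigma_s$ with $*$'s and repeated occurrences deleted. Call $j\ge1$ a *jump* if $x_j$ occurs in $\tau$ and every earlier entry of $\tau$ lies in $E\cup\{x_0,\dots,x_{j-2}\}$. We first show that there are only finitely many jumps.

Let $u=vbc$ be a digit string, where $|v|=j-1$ and $b,c$ are digits. Say that $u$ is *marked via $F$ at stage $s$* if

- $s$ is quiet and $u\preceq w^s$, and
- $\tau_s$ has a prefix $\rho^\frown\lambda(u)$ with $\operatorname{ran}\rho=F\subseteq E\cup L(v)$.

The marked strings form a c.e. set. If $j$ is a jump, then $w{\upharpoonright}(j+1)$ is marked at every large quiet stage.

Fix $v$ and $F$. For each string $vbc$ marked via $F$, choose a stage at which this happens. List these strings as $vb_1c_1,\dots,vb_\ell c_\ell$, with stages $s_1<\dots<s_\ell$, and let $y_i=\lambda(vb_ic_i)$. Since $w^s$ is lexicographically nondecreasing, $b_1\le\dots\le b_\ell$.

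The sequence $(y_i)$ never returns to a value it has left. To see this, suppose $y_i\ne y_{i+1}$, and let $\pi$ be the shortest prefix of $\sigma_{s_i}$ containing $y_i$. Then $\operatorname{ran}\pi=F\cup\{y_i\}$. Also $\pi\not\preceq\sigma_{s_{i+1}}$, because $\tau_{s_{i+1}}(|F|)=y_{i+1}$. By Lemma 1(a), $F\cup\{y_i\}$ is not contained in $\operatorname{ran}\sigma_s$ at any quiet $s\ge s_{i+1}$. So $y_i$ does not recur.

The pair $(b_i,y_i)$ determines $c_i$. Hence at each step of the list, either $b_i$ increases or a new label appears. Strings of length $j+1$ have at most $3m_j$ labels in all. Therefore
$$\ell\le m_{j-1}+3m_j\le4m_j.$$

For each $v$ there are at most $2^{|E|+j-1}$ choices of $F$, and the intervals $I_v$ with $|v|=j-1$ partition $[0,1)$. So the intervals of the marked strings of length $j+1$ have total length at most
$$2^{|E|+j-1}\,\frac{4m_j}{m_{j-1}m_j}=\frac{2^{|E|+j+1}}{m_{j-1}}=O(2^{-j/4}).$$
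This is summable in $j$. By the Fact, only finitely many prefixes of $w$ are marked, so there are only finitely many jumps.

For any $i$, consider the first entry of $\tau$ outside $E\cup\{x_0,\dots,x_{i-1}\}$. It exists because $B_\Lambda$ is infinite, and it equals $x_j$ for some $j\ge i$. If $j>i$, then $j$ is a jump. So for all large $i$ this entry is $x_i$. Thus the $x_i$ with $i$ large all occur in $\tau$, in order of their indices, and $\tau$ has only finitely many other entries. ∎

*Proof of Lemma 4.* Let $T=F\cup\{y_0,y_1,y_2\}$. For each $l$, let $p_l$ be least with $\xi_T(p_l)=y_l$. It exists because $y_l$ occurs in the listing. The three numbers $p_l$ are distinct. Choose $k$ with $p_k$ largest.

Suppose that $k$ wins for some $z$, with witness $p$, and let $S=T\cup\{z\}$. Then $\xi_T(p)=y_k$, so $p\ge p_k$. Let $l\ne k$. Since $p_l<p$, we have $\xi_S(p_l)\in F\cup\{z\}$. Since $\xi_T(p_l)=y_l$, we also have $\xi_S(p_l)\in\{z,y_l\}$. So $\xi_S(p_l)=z$, and the first member of $T$ on the orbit of $z$ is $y_l$. This holds for both $l\ne k$, which is impossible. ∎

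## Appendix C: Details for the Verification of Theorem 5

*Proof of Lemma 5.* Until a predecessor of $v$ is retracted, the predecessors of $v$ and their membership in $D$ do not change, and $v$ cannot leave $D$. This has two consequences.

(i) *Every declared set $Q$ meets $D_\infty$.* Suppose $Q$ is declared at stage $s$. Among its members retracted at stage $s$ or later, let $u$ be first in the order of stage $s$. No predecessor of $u$ is retracted from stage $s$ on, since the first one to be retracted would belong to $Q$. So $u$ stays in $D$ once it enters.

(ii) *If $v\in D_\infty$, the set declared at its last retraction consists of $v$ and its predecessors outside $D_\infty$, in the limit order.* Indeed, no predecessor of $v$ is retracted afterwards.

Now use Lemma 1(b), one triple at a time. We show that the run examines the arguments in the limit order and keeps exactly those outside $D_\infty$. By (i), an argument outside $D_\infty$ is kept. By (ii), an argument $v\in D_\infty$ is rejected, so it remains to check how. By (i), any declared set responsible for the rejection contains $v$.

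If $v$ is the $x$ of its triple, that set has maximum $x$, so it was declared by retracting $x$. Hence $x$ is replaced by $z$ if the triple is swapped, and excised otherwise. If $v$ is $y$ or $z$, the set has maximum $y$ or $z$. It therefore carries $\bot$, and $v$ is excised. When $z$ has been examined in place of $x$, its own position later gives a repetition or an excision. So $\Gamma$ is loopless and $B_\Gamma=\mathbb N\setminus D_\infty$.

The set $D$ never contains a whole triple, so $B_\Gamma$ is infinite. The last triple that each strategy chooses in Step 1 meets $D_\infty$, so $B_\Gamma$ is coinfinite. ∎

*Proof of Lemma 6.* Here $\Lambda$ is a p-dialectical system, $B_\Gamma\setminus B_\Lambda\subseteq[0,k)$, and $B_\Lambda$ is coinfinite. By Lemma 5, $B_\Lambda$ is also infinite. All waits for computations end. Suppose that test $t$ waits forever for a response.

Just after the retraction in test $t$, we have $D\subseteq J$. Indeed, Step 2 removed from $D$ everything $\ge N$. Triples chosen since then by lower-priority strategies lie above $J$, and the retraction removes their members from $D$. Afterwards $D\cap J$ never changes. By freshness, every member of $D_\infty\setminus J$ exceeds all the values computed in part 1 of test $t$.

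Put $A=J\setminus B_\Lambda$. Since $k<N$, we have $A\subseteq[0,N)\cup(D\cap J)$. Let $p$ be least with $\eta_A(p)\notin B_\Lambda$. It exists because some argument outside $J$ is missing from $B_\Lambda$. The value $\eta_A(p)$ is in neither $A$ nor $B_\Lambda$, so it lies outside $J$, and hence in $D_\infty\setminus J$. Therefore $p>p_{t-1}$.

Since $A\cap B_\Lambda=\emptyset$, Lemma 1(d) gives $\eta_A{\upharpoonright}p=\sigma{\upharpoonright}p$. Also $\eta_A(p)$ comes before $\sigma(p)$ on the orbit of $a_p$, so $\operatorname{ran}(\eta_A{\upharpoonright}(p+1))$ is refuted. Thus $A$, $p$ and any large quiet stage form a response, a contradiction. ∎

*Proof of Lemma 7.* Suppose that every test receives a response.

*The sets $A_t$ are distinct.* If $A_t=A_{t'}$ with $t<t'$, then $\eta_{A_t}{\upharpoonright}(p_t+1)\preceq\sigma_{s_{t'}}$. The range of this prefix is refuted at stage $s_t$, so $s_{t'}$ would not be quiet.

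*Some triple is imitated exactly.* Put $A_t^-=A_t\cap[0,N)$. The test triples were fresh in Step 2, so
$$\sigma_{s_t}{\upharpoonright}P=\eta_{A_t}{\upharpoonright}P=\eta_{A_t^-}{\upharpoonright}P.$$
This string determines $A_t^-$, since $a_p\in A_t^-$ exactly when $\eta_{A_t^-}(p)\ne a_p$. By Lemma 1(a), $A_t^-$ never returns to a value it has left. So it changes fewer than $2^N$ times. By distinctness, $A_t=A_t^-$ for at most $2^N$ tests.

There are $2^{N+1}$ test triples. Hence on some triple $(x,y,z)$, all five responses have the same set $A_t^-=A$, and all five sets $A_t\setminus A$ are nonempty. These sets are distinct, and each is contained in the corresponding set in (1). So they are exactly the sets in (1).

*Responses reveal the order.* Suppose $A'\cup\{v\}$ is a response set and $A'\cup\{u\}$ is a later one, where $u,v\in J\setminus A'$ are distinct. We claim that $u$ first occurs in $\eta_{A'}$ before $v$ does.

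Both occur below $p_0$. Suppose that $v$ first occurs at $p$ and $u$ does not occur earlier. At the earlier response, the run begins with $\eta_{A'}{\upharpoonright}p$ and position $p$ has moved past $v$. By Lemma 1(d), $\operatorname{ran}(\eta_{A'}{\upharpoonright}(p+1))$ is refuted by then. At the later response, the run begins with $\eta_{A'\cup\{u\}}{\upharpoonright}(p+1)=\eta_{A'}{\upharpoonright}(p+1)$. That stage is quiet, a contradiction. This proves the claim.

By the claim and the first three responses on our triple, $x,y,z$ first occur in $\eta_A$ in this order. The sequence $\eta_{A\cup\{x\}}$ is obtained from $\eta_A$ by changing each $x$ to $x^*$. So $z$ first occurs before $y$ in $\eta_{A\cup\{x\}}$ exactly when $x^*=z$.

Now apply the claim to the last two responses, with $A'=A\cup\{x\}$. By (1), $y$ first occurs before $z$ if $x^*=z$, and $z$ first occurs before $y$ if $x^*\ne z$. Both cases contradict the preceding paragraph. ∎
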